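# A Short Convergence Proof for the Modified Liu-Storey Conjugate Gradient Projection Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu and Wei showed that their modified Liu-Storey projection algorithm satisfies $\liminf_{k\to\infty}\|g(x_k)\|=0$ when $g$ is monotone, Lipschitz continuous and has a zero. We give a short, self-contained proof under the same assumptions. Checking a single trial step shows that each projection made while $\|g(x_k)\|\ge\eta$ lowers the squared distance to a solution by a fixed amount, so only finitely many such projections occur. The proof uses no boundedness argument, no subsequence and no rejected trial step. It also gives $\lim_{k\to\infty}\|g(x_k)\|=0$ and an explicit bound on the number of iterations.

**Mathematics Subject Classification:** 65K05, 65H10

**Keywords:** monotone equations; hyperplane projection; backtracking line search; global convergence

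## 1 Introduction

We study the system

$$g(x)=0,\quad x\in\mathbb R^n, \tag{1}$$

for a continuous map $g:\mathbb R^n\to\mathbb R^n$. Throughout, $g$ is monotone, which means that $(g(x)-g(y))^T(x-y)\ge0$ for all $x,y$. The optimality conditions of smooth unconstrained convex problems and of convex-concave saddle problems have this form.

Solodov and Svaiter [10] solved (1) by projecting each iterate onto a hyperplane that separates it from the solutions. Their Newton direction was later replaced by cheaper ones: a spectral gradient direction in [11], modified Polak-Ribière-Polyak directions in [7], and a modified Liu-Storey (LS) direction by Hu and Wei [4]. Whole classes of directions are treated in [2, 5, 9], and recent analyses appear in [3, 6]. The usual convergence proofs first bound the iterates and the directions. They then examine the last step rejected by the line search, either along a convergent subsequence or through a Lipschitz estimate.

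This paper proves the main theorem of Hu and Wei [4, Theorem 2.4] without either stage. Their line search compares an angle with the distance from the iterate to the trial point. That distance can be bounded below using only a *lower* bound on the residual, and convergence then follows by counting.

Section 2 states the algorithm and gives the complete proof, which relies on no cited result. Section 3 compares it with earlier proofs, and Section 4 concludes.

## 2 Algorithm

Write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. The direction of Hu and Wei is a three-term variant of the LS direction [8]. It is given by $d_0=-g_0$, $d_1=-g_1$ and, for $k\ge1$,

$$d_{k+1}=-g_{k+1}+w_k,\qquad w_k=\frac{(g_{k+1}^Ty_k)\,d_k-(g_{k+1}^Td_k)\,y_k}{\max\{\gamma\|d_k\|\|y_k\|,\ d_k^Ty_k,\ -d_k^Tg_k\}}. \tag{2}$$

Nothing below changes if (2) is used for $d_1$ as well. Once a line search has produced $z_k=x_k+\alpha_kd_k$, the next iterate is the Solodov-Svaiter projection

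$$x_{k+1}=x_k-\frac{g(z_k)^T(x_k-z_k)}{\|g(z_k)\|^2}\,g(z_k). \tag{3}$$

**Algorithm 2.1** (Hu and Wei [4]).

**Step 0:** Fix $x_0\in\mathbb R^n$, $\rho\in(0,1)$, $\gamma,\sigma,s>0$ and a tolerance $\epsilon\ge0$. Set $k=0$.

**Step 1:** If $\|g_k\|\le\epsilon$, return $x_k$. If not, form $d_k$.

**Step 2:** Take as $\alpha_k$ the largest $t\in\{s,s\rho,s\rho^2,\dots\}$ for which

$$-g(x_k+td_k)^Td_k\ \ge\ \sigma t\,\|g(x_k+td_k)\|\,\|d_k\|^2. \tag{4}$$

**Step 3:** Set $z_k=x_k+\alpha_kd_k$.

**Step 4:** If $\|g(z_k)\|\le\epsilon$, return $z_k$. If not, obtain $x_{k+1}$ from (3).

**Step 5:** Increase $k$ by one and repeat from Step 1.

The trial step $t$ appears on both sides of (4), as it does in the proofs of [4]. We allow $\epsilon=0$ so that one statement covers both infinite runs and runs with a positive tolerance. The hypotheses are those of [4].

**Assumption A.** (i) Problem (1) has a solution $x^*$.

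(ii) There is $L>0$ with $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

For $\eta>0$ put

$$c=\frac{\gamma}{\gamma+2}\in(0,1),\qquad \delta(\eta)=\min\Big\{s\eta,\ \frac{c\eta}{3L},\ \frac{c}{2\sigma}\Big\}.$$

We begin with the direction estimate of [4]. The orthogonality behind it was used earlier by Zhang, Zhou and Li [12].

**Lemma 2.1.** *Every direction formed by Algorithm 2.1 is well defined and satisfies*

$$-g_k^Td_k=\|g_k\|^2,\qquad c\|d_k\|\le\|g_k\|\le\|d_k\|. \tag{5}$$

**Proof.** This is clear when $d_k=-g_k$. If (5) holds for $k$, the denominator in (2) is at least $\|g_k\|^2>0$. The numerator is orthogonal to $g_{k+1}$ and has norm at most $2\|g_{k+1}\|\|d_k\|\|y_k\|$. Hence $w_k\perp g_{k+1}$ and $\|w_k\|\le\frac2\gamma\|g_{k+1}\|$, which gives (5) for $k+1$. □

The simplification lies in the next lemma, which involves only one iteration and one trial step.

**Lemma 2.2.** *Under Assumption A(ii), if Step 2 is reached with $\|g_k\|\ge\eta>0$, then $\alpha_k$ exists and $\alpha_k\|d_k\|>\rho\,\delta(\eta)$.*

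**Proof.** Write $\delta=\delta(\eta)$. The lengths $s\rho^i\|d_k\|$ start at $s\|d_k\|\ge s\eta\ge\delta$ and shrink by the factor $\rho$. So some trial step $t$ has

$$\rho\delta<t\|d_k\|\le\delta.$$

Put $p=g(x_k+td_k)$. Then $\|p-g_k\|\le L\delta\le\frac c3\|g_k\|$, and in particular $\|p\|\le\frac43\|g_k\|$. By (5) and $\sigma t\|d_k\|\le\sigma\delta\le\frac c2$,

$$-p^Td_k\ \ge\ \|g_k\|^2-\tfrac c3\|g_k\|\|d_k\|\ \ge\ \tfrac{2c}3\|g_k\|\|d_k\|\ \ge\ \tfrac c2\|p\|\|d_k\|\ \ge\ \sigma t\|p\|\|d_k\|^2 .$$

Thus $t$ satisfies (4), so $\alpha_k$ exists and $\alpha_k\ge t$. □

The last ingredient is the projection inequality, which goes back to Solodov and Svaiter [10].

**Lemma 2.3.** *If $g(x^*)=0$ and $x_{k+1}$ is obtained from (3), then*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\sigma^2(\alpha_k\|d_k\|)^4. \tag{6}$$

**Proof.** Put $v=g(z_k)/\|g(z_k)\|$ and $\lambda=v^T(x_k-z_k)$, so that $x_{k+1}=x_k-\lambda v$. By (4), $\lambda\ge\sigma(\alpha_k\|d_k\|)^2$. Monotonicity gives $v^T(z_k-x^*)\ge0$, that is, $v^T(x_k-x^*)\ge\lambda$. Therefore

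$$\|x_{k+1}-x^*\|^2=\|x_k-x^*\|^2-2\lambda v^T(x_k-x^*)+\lambda^2\le\|x_k-x^*\|^2-\lambda^2. \qquad\square$$

**Theorem 2.4.** *Let $g$ be monotone and satisfy Assumption A. Then Algorithm 2.1 is well defined, and for every $\eta>0$ it makes at most*

$$N(\eta)=\frac{\|x_0-x^*\|^2}{\sigma^2\rho^4\,\delta(\eta)^4}$$

*projections (3) with $\|g_k\|\ge\eta$. Consequently, every infinite run satisfies*

$$\lim_{k\to\infty}\|g_k\|=0, \tag{7}$$

*and in particular $\liminf_{k\to\infty}\|g_k\|=0$. If $\epsilon>0$, the algorithm stops after at most $N(\epsilon)$ projections.*

**Proof.** Step 2 is reached only when $g_k\ne0$, and (3) is used only when $g(z_k)\neq0$. So Lemma 2.1 and Lemma 2.2, with $\eta=\|g_k\|$, show that every step can be carried out.

Now fix $\eta>0$. By (6), no projection increases the nonnegative number $\|x_k-x^*\|^2$. By (6) and Lemma 2.2, each projection with $\|g_k\|\ge\eta$ lowers it by at least $\sigma^2\rho^4\delta(\eta)^4$. Hence there are at most $N(\eta)$ such projections. Since $\eta$ is arbitrary, (7) follows. Taking $\eta=\epsilon$ gives the last claim. □

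This completes the proof. The two remarks below record extensions that it does not depend on.

**Remark 2.5.** No compactness was used, so Theorem 2.4 and its proof hold unchanged in any real Hilbert space.

**Remark 2.6.** In $\mathbb R^n$ the argument also covers a continuous monotone $g$ with a zero $x^*$, without Assumption A(ii). Let $B$ be the closed ball about $x^*$ of radius $\|x_0-x^*\|+1$. By uniform continuity on $B$, we may redefine $\delta(\eta)$ as a positive number, at most $\min\{1,s\eta,c/(2\sigma)\}$, such that

$$\|g(x)-g(y)\|\le c\eta/3\quad\text{for all }x,y\in B\text{ with }\|x-y\|\le\delta(\eta).$$

By (6), each iterate and all points within distance $\delta(\eta)$ of it lie in $B$. The proofs of Lemma 2.2 and Theorem 2.4 therefore apply with this $\delta(\eta)$.

Moreover, an infinite run has a cluster point in $B$, and this point solves (1) by (7). Applying (6) to it shows that the whole sequence converges to it. Such conclusions are known for related frameworks [5, 9].

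## 3 Comparison of Proofs

The algorithm is unchanged, so we refer to [4] for numerical experiments and compare proofs instead. The earlier proofs that we know follow two routes.

The *compactness route* is taken in [4] and, for related algorithms, in [5, Theorem 4.1] and [3, Theorem 1]. One assumes that the residuals stay away from zero and deduces $\alpha_k\to0$. One then extracts convergent subsequences of $\{x_k\}$ and $\{d_k\}$ and passes to the limit in the failed test at $\alpha_k/\rho$.

The *Lipschitz route* is shorter. The briefest version we know is [3, Theorem 2] with its supporting lemmas. It concerns a line search in which the residual norm on the right of (4) is clipped to a fixed interval. For the test (4) itself, the same reasoning shows that either $\alpha_k=s$ or

$$\|g_k\|^2<\frac{\alpha_k}{\rho}\Big(L+\sigma\big\|g\big(x_k+\tfrac{\alpha_k}{\rho}d_k\big)\big\|\Big)\|d_k\|^2 .$$

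One then bounds in turn the iterates, the residuals, the directions and the residuals at the rejected points. Both cases are closed with the limit $\alpha_k\|d_k\|\to0$.

**TABLE 3.1.** Ingredients of the three proofs

| Ingredient | Compactness route | Lipschitz route | Section 2 |
|---|---|---|---|
| Direction estimate (5) | yes | yes | yes |
| Projection inequality (6) | yes | yes | yes |
| Comparison of $g_k$ with $g$ at a trial point | yes | yes | yes |
| Existence of $\alpha_k$ needed beforehand | yes | yes | no |
| Uniform upper bounds on $x_k$, $g_k$, $d_k$ | yes | yes | no |
| Case $\alpha_k=s$ excluded or treated apart | yes | yes | no |
| Intermediate limit $\alpha_k\Vert d_k\Vert\to0$ | yes | yes | no |
| Convergent subsequences | yes | no | no |

The saving comes from estimating the length $\alpha_k\|d_k\|$ rather than the multiplier $\alpha_k$. When $g(z_k)\ne0$, (4), (5) and the Cauchy-Schwarz inequality give $\alpha_k\le1/(\sigma\|g_k\|)$. A uniform positive lower bound on $\alpha_k$ therefore cannot hold without an upper bound on the residuals.

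In terms of the length $r=t\|d_k\|$, however, the test (4) at a point with nonzero residual $p$ says only that the cosine of the angle between $-p$ and $d_k$ is at least $\sigma r$. This cosine is at least $c$ when $r=0$. It stays at least $c/2$ for $r\le c\|g_k\|/(3L)$, a range that a large residual only widens.

Lemmas 2.1 and 2.3 are known and were reproved for completeness. The principle that backtracking accepts all sufficiently short steps goes back to Armijo [1]. Angle conditions are also classical. Kimiaei, Shabani and Breuß [6] use one for monotone equations and obtain an $O(\epsilon^{-2})$ iteration bound with a different line search. We do not claim that the bound $N(\epsilon)=O(\epsilon^{-4})$ for Algorithm 2.1 is sharp. Our contribution is the form of Lemma 2.2, which removes the last five rows of the table.

## 4 Conclusion

For a monotone, Lipschitz continuous map with a zero, the convergence theorem of Hu and Wei follows from three short estimates on a single iteration and one count. The same argument shows that the line search terminates, replaces the lower limit by a limit, and bounds the number of iterations explicitly.
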